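# Learning Every Choice Hierarchy from Five Exact Probability Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

How many probability responses identify a nested-logit hierarchy when no target may be missed? Four random queries are known to recover each fixed model almost surely, but this leaves the deterministic cost anywhere between four and a multiple of the number $n$ of items. We show that the cost is constant. When the signs of the input slopes are known, five adaptive responses determine every model, at any depth and arity, with no genericity assumption or parameter bounds. For $n\ge62$ four do not, so randomization saves exactly one response. Unknown signs cost strictly more: for random-utility-compatible models, seven responses suffice, and six are necessary for $n\ge124$. Adaptivity is essential, since the smallest fixed design identifying all such models has exactly $n+1$ inputs. The constant bounds use one large query to locate an influential item in every nest before any nest is known. If all inputs must lie in a prescribed open box, $O(\log n)$ adaptive responses suffice. All results count exact queries and make no running-time or noise claim.

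## 1 Introduction

Does constant-query recovery of a choice hierarchy depend on luck? Anonymous (2026) shows that a baseline and three random perturbations recover a nested-logit model with unknown tree, temperatures, biases and input scales, and that three responses cannot. The guarantee is almost sure for a target fixed before the inputs are drawn. As that paper notes, it gives no design that works for all targets. It also says nothing against a responder who stays within the model family but settles on a model only after seeing the queries.

The distinction matters. We show that for $n\ge4$, *every* realization of the four random inputs fails on some model, and so does every fixed list of $n$ inputs. A model has about $3n$ parameters with which to arrange coincidences. For example, two sibling subtrees may change value equally at every query, which hides their parent's temperature.

Nevertheless, a deterministic learner can exclude all such coincidences with three adaptive perturbations. It needs one ordering of the items in which the first item of every nest has a slope comparable to the largest slope in that nest. The ordering must work for all trees still consistent with the data. We show that a single response supplies it.

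Our contributions are this ordering principle, the resulting sharp five-response boundary, a constant bound with unknown signs, and the exact size of a universal fixed design. The lower bound constructs a responder that keeps two different models alive through any four queries.

## 2 Information model and closest work

A rooted tree has leaves $[n]$, $n\ge3$, and internal arity at least two. We identify each vertex with its leaf set, or *clade*. Internal vertices have temperatures $\tau_C>0$. For $x\in\mathbb R^n$,

$$f_i=b_i+a_ix_i,\quad a_i\ne0,\qquad f_C=\tau_C\log\sum_{A\text{ child of }C}e^{f_A/\tau_C},\qquad \frac{P_A}{P_C}=e^{(f_A-f_C)/\tau_C},\tag{1}$$

where $P_A=\sum_{i\in A}p_i$ and $P_{[n]}=1$. A query $x$ returns the exact vector $p(x)$.

A model is *compatible* with random utility if temperatures weakly decrease away from the root. Its *reduced tree* is obtained by collapsing edges whose endpoints have equal temperatures. *Known signs* means that the learner is told each $\operatorname{sign}(a_i)$, as when the inputs are prices. After reflecting coordinates we may then assume $a_i>0$.

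A deterministic learner *identifies* a class if it outputs the function $p(\cdot)$ for every model in the class. This function determines the reduced tree, and the parameters up to a common utility scale and shift (Appendix D). Queries range over $\mathbb R^n$ unless a box is specified.

**What was known for all targets?** Sontag (2002) shows that $2r+1$ generic experiments suffice for an analytic family with $r$ parameters, which here means order $n$ responses. The dense control of Anonymous (2026) uses $2n+1$ responses to approximate a Jacobian. We know of no earlier sublinear all-target bound for this oracle.

With assortment queries, Benson et al. (2016) recover trees from $O(n^2)$ small assortments. Yu et al. (2026) identify nests from $O(\log n)$ fixed assortments under a general-position assumption. Those oracles differ from ours. Krieg et al. (2024) prove an exponential adaptivity gap for approximating a vector from arbitrary continuous measurements. Here the measurements are prescribed, recovery is exact, and the gap is constant against linear.

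**Three kinds of design.** The first numerical column is due to Anonymous (2026). The other two are proved here.

| Class | Random, almost sure | Deterministic adaptive | Fixed design |
|---|---|---|---|
| Known signs | 4 | **5** for $n\ge62$ | $n$ or $n+1$ |
| Unknown signs, compatible | 4 | **6 or 7** for $n\ge124$ | $\boldsymbol{n+1}$ |
| All models, any open box | 4 | $\le\lceil\log_{3/2}2n\rceil+4$ | $\boldsymbol{n+1}$ |

We borrow three ideas from Anonymous (2026): the two-coefficient sibling equation, the adjacent-temperature obstruction, and the overlap among binary refinements of a ternary nest. The linear form of the share equations is classical (Berry, 1994). We rederive what we need of each.

## 3 Tree-free ranking and a sharp deterministic boundary

Translate inputs so that the first query is $0$. For a clade $A$ put $g_A(x)=f_A(x)-f_A(0)$ and $m_A=\max_{i\in A}|a_i|$. For arbitrary nonempty sets $A\subset C$, define the observable quantity

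$$\ell_{A|C}(x)=\log\frac{P_A(x)}{P_C(x)}-\log\frac{P_A(0)}{P_C(0)}.$$

If $A$ ranges over the children of $C$, with baseline weights $w_A=P_A(0)/P_C(0)$, then (1) gives

$$g_A=g_C+\tau_C\ell_{A|C},\qquad \sum_Aw_Ae^{\ell_{A|C}}=1,\qquad g_C=\tau_C\log\sum_Aw_Ae^{g_A/\tau_C}.\tag{2}$$

Jensen's inequality and induction yield bounds that involve no temperature:

$$\sum_{i\in A}\frac{p_i(0)}{P_A(0)}a_ix_i\ \le\ g_A(x)\ \le\ \max_{i\in A}a_ix_i.\tag{3}$$

Rapidly increasing input coordinates therefore separate disjoint clades, provided the largest coordinate falls on an item whose slope is not negligible.

**A three-item example.** An ordinary response does not locate such an item. Let $p(0)$ be uniform and $p(\mathbf1)=(6,6,1)/13$. For every $\epsilon\in(0,1)$, these responses fit the tree $(1,(2,3))$ with temperatures $1,\epsilon$ and slopes

$$\big(\log\tfrac{12}7+\epsilon\log7,\ \ \epsilon\log12,\ \ \epsilon\log2\big).$$

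Item 2 ties for the largest probability although its slope can be arbitrarily small. By symmetry, so can the slope of item 1. At $M\mathbf1$, however, the displayed model has $(p_2+p_3)/p_1\le2(7/12)^{M(1-\epsilon)}$. A large input exposes the weak branch, and the first two responses tell us how large it must be.

**Exact algorithm.** Assume positive slopes.

1. Query $0$ and $\mathbf1$. Let $\rho=\min_ip_i(0)$ and $\Lambda=\log(n/\rho)$. Let $\zeta$ be the least nonzero $|\ell_{A|C}(\mathbf1)|$ over all nonempty $A\subset C\subseteq[n]$, or $1$ if there is none.
2. Query $M\mathbf1$, where $M=2+2\Lambda/(\rho\zeta)$. Give the items ranks $r(i)\in[n]$ in increasing order of $p_i(M\mathbf1)$, breaking ties by label.
3. Query $x_i=L^{r(i)}$, where $\kappa=(\rho/2)^n$ and $L=5/(\rho\kappa^2)$.
4. Only finitely many probability functions remain consistent. Query a point at which they all differ.

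**Theorem 1 (Deterministic response boundary).** *For every $n\ge3$, five adaptive responses identify all models with known signs and arbitrary positive temperatures. For $n\ge62$, no deterministic learner with four responses identifies even the compatible models with positive slopes.*

**Upper-bound mechanism.** If all slopes in a child are much smaller than the largest slope in its parent, the child's share falls at $\mathbf1$. Its log share then falls by at least $\zeta$, whatever the tree is. At $M\mathbf1$ its share is below $1/n$, so it cannot contain the parent's most probable item. The top-ranked item of every clade thus has a substantial slope. Step 3 then makes the value changes of any two siblings linearly independent, which leaves at most one function per tree (Appendix A).

**Lower-bound mechanism.** The responder answers the second query with many copies of an ambiguity like the one in the example. Whatever the third query is, it can then form six subtrees whose values have agreed at all three inputs. Any hierarchy above these subtrees has so far been invisible. For every fourth query, two such hierarchies give the same response (Appendix C).

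## 4 From known signs to weaker promises

Without known signs, slopes can cancel within a clade, and the item favored by a large positive input may have a slope near zero. For compatible models, rankings from both ends of the line $t\mathbf1$ repair this. In every clade, at least one of the two top-ranked items has a substantial slope of the appropriate sign.

**Theorem 2 (Unknown signs).** *Seven adaptive responses identify all compatible models with nonzero slopes. For $n\ge124$, five do not.*

The lower bound pairs items into nests whose values do not move at the second query, which wastes that query. Sign information therefore strictly helps a deterministic learner, although it does not change the randomized count. Appendices B and C give the proofs.

**Theorem 3 (Fixed designs).** *For any $\epsilon\ne0$, the $n+1$ inputs $0,\epsilon e_1,\dots,\epsilon e_n$ identify all models. No $n$ fixed inputs identify all compatible models. No $n-1$ fixed inputs identify all compatible models with positive slopes.*

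**Theorem 4 (Prescribed boxes).** *In any nonempty open box, $\lceil\log_{3/2}2n\rceil+4$ deterministic adaptive responses identify all models, with no assumption on signs or temperature order.*

For Theorem 4, each parameter direction that survives a query requires a coincidence, and the coincidences use up other directions. A suitable query removes at least a third of the remaining dimensions on every tree at once. Appendices D and E prove these two theorems.

## 5 Limitations and conclusion

The results assume exact responses from the promised family. The constant-query learners use inputs with no a priori bound, and they enumerate subsets and trees. We report no experiments and have not optimized the thresholds 62 and 124.

Three gaps remain. We do not decide between six and seven in Theorem 2, or between $n$ and $n+1$ for fixed designs with known signs. We also do not know whether a constant suffices in a bounded box, or when signs and temperature order are both unrestricted.

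With known signs the adaptive question is settled for $n\ge62$. Giving up randomness costs one response, while also giving up adaptivity raises the count to at least $n$.

## AI use statement

This paper was produced by an AI system. Its proofs have not been refereed or formally verified.

## A Recovery from five responses

Splitting a vertex into binary vertices of the same temperature preserves both $p(\cdot)$ and compatibility. In Appendices A, B and E we therefore work with binary trees and allow equal adjacent temperatures.

Given queries $0,x^1,\dots,x^q$, write $G_A=(g_A(x^t))_{t=1}^q$. A vertex with children $A,B$ is *degenerate* if $G_A,G_B$ are linearly dependent. We abbreviate $g_A(t\mathbf1)$ to $g_A(t)$, and likewise for $\ell$. Under a ranking, the *leader* of a set is its item of highest rank.

**Lemma 5 (Rigidity).** *Suppose a binary model has no degenerate vertex. Any model on the same tree with the same responses has $(a',\tau')=\lambda(a,\tau)$ for some $\lambda>0$, and has the same probability function.*

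*Proof.* We show by induction that the slopes and temperatures in each subtree $A$ are scaled by a common factor $\lambda_A$. The baseline weights agree, so (2) then gives $g'_A=\lambda_Ag_A$ at every input. The claim is trivial at a leaf.

At $C=A\cup B$, the two models have the same observed $\ell_{A|C}-\ell_{B|C}$, so

$$(G_A-G_B)/\tau_C=(\lambda_AG_A-\lambda_BG_B)/\tau_C'.$$

Independence forces $\lambda_A=\lambda_B=\tau'_C/\tau_C$, which completes the induction. By (2), the two models then have the same $\ell$ on every edge at every input. □

**Lemma 6 (Last query).** *If finitely many probability functions remain consistent, one further query in any given open box distinguishes them.*

*Proof.* Two distinct analytic functions agree only on a closed null set (Mityagin, 2015). Take the first rational point of the box, in a fixed enumeration, outside these finitely many sets. □

**Lemma 7 (Separation).** *Let $0<\kappa\le1$. Suppose a seminorm $N$ satisfies $\kappa m_A\le N(G_A)\le3m_A$ for every clade $A$. Fix a ranking $r$ and a sign $\sigma$, and suppose the leader $i$ of an internal vertex $C$ satisfies $\sigma a_i\ge\kappa m_C$. Then $C$ is nondegenerate once the query $x_j=\sigma L^{r(j)}$, with $L=5/(\rho\kappa^2)$, is added.*

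*Proof.* Let $A\ni i$ and $B$ be the children of $C$, and put $Z=L^{r(i)-1}$. Every other item of $C$ has $|x_j|\le Z$. By (3),

$$g_A(x)\ge m_AZ(\rho\kappa L-1)\ge4m_AZ/\kappa,\qquad |g_B(x)|\le m_BZ.$$

Hence

$$\frac{|g_A(x)|}{N(G_A)}\ge\frac{4Z}{3\kappa}>\frac Z\kappa\ge\frac{|g_B(x)|}{N(G_B)}.$$

The extended vectors are nonzero, and if they were proportional these ratios would be equal. □

**Lemma 8 (Ranking).** *Suppose the slopes are positive. Under the ranking of step 2, the leader $i$ of every clade $C$ satisfies $a_i\ge(\rho/2)^nm_C$.*

*Proof.* Let $B$ be a child of $C$ with $m_B\le\rho m_C/2$. For $t>0$, (3) gives $0\le g_B(t)\le t\rho m_C/2$ and $t\rho m_C\le g_C(t)\le tm_C$. Thus

$$-tm_C\le\tau_C\,\ell_{B|C}(t)\le-t\rho m_C/2.$$

At $t=1$ this shows that $\ell_{B|C}(1)\ne0$, and therefore $m_C/\tau_C\ge\zeta$. At $t=M$ it gives $\ell_{B|C}(M)\le-M\rho\zeta/2<-\log n$.

So $P_B/P_C<1/n$ at $M\mathbf1$, and $B$ does not contain the leader of $C$. The leader of $C$ also leads every clade on the path down to it. Along that path, each step therefore retains at least a fraction $\rho/2$ of $m$, and there are fewer than $n$ steps. □

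*Proof of the upper bound in Theorem 1.* Take any positive-slope binary model consistent with the first four responses. The constants and the ranking depend only on those responses, so Lemma 8 applies to it. By (3), the seminorm $N(G_A)=|g_A(1)|$ lies in $[\rho m_A,m_A]$. Lemma 7 makes every vertex nondegenerate. Lemma 5 leaves at most one function per binary tree, and Lemma 6 finishes. □

## B Recovery from seven responses with unknown signs

Suppose $0,\mathbf1,M\mathbf1$ have been queried, for some $M>1$. Define

$$\delta_A=g_A(M)/M-g_A(1),\qquad N(u,v)=|u|+|v/M-u|.$$

Since $g_A$ is convex and vanishes at $0$, we have $\delta_A\ge0$ and $N(G_A)=|g_A(1)|+\delta_A$. Call a split $C=A\sqcup B$ of an arbitrary set *visible* if $\ell_{A|C}$ or $\ell_{B|C}$ is nonzero at $1$ or at $M$. At an invisible vertex, (2) gives $G_A=G_B=G_C$.

**Lemma 9 (Cancellation is bounded).** *The three responses determine $\eta>0$ and $K\ge1$ with the following property. In every consistent binary model, compatible or not, $\eta\tau_C\le\delta_C$ at each visible vertex, and $K^{-n}m_C\le N(G_C)\le3m_C$ at every clade.*

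*Proof.* For a visible split, consider

$$\max_{D\in\{A,B\}}\{\ell_{D|C}(1)-\ell_{D|C}(M)/M\}.\tag{4}$$

Suppose this were nonpositive. Then $\sum_Dw_De^{M\ell_{D|C}(1)}\le1=\big(\sum_Dw_De^{\ell_{D|C}(1)}\big)^M$, and strict convexity forces both $\ell_{D|C}(1)=0$. Both $\ell_{D|C}(M)$ are then nonnegative, hence zero, because $\sum_Dw_De^{\ell_{D|C}(M)}=1$. This contradicts visibility.

Let $\eta>0$ be the minimum of (4) over all visible splits, or $1$ if there is none. At a visible vertex, (2) gives, for the maximizing child $D$,

$$\delta_C=\delta_D+\tau_C\{\ell_{D|C}(1)-\ell_{D|C}(M)/M\}\ge\eta\tau_C.$$

Put $K=1+\eta^{-1}\max_{A\subset C}N(\ell_{A|C}(1),\ell_{A|C}(M))$. By (2) and $\delta_C\le N(G_C)$, each child $A$ of a visible vertex has $N(G_A)\le KN(G_C)$. The same holds trivially at invisible vertices. Leaves have $N(G_i)=|a_i|$, which proves the lower bound on $N(G_C)$. The upper bound follows from (3). □

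Now take $M$ as in step 2, and query $-M'\mathbf1$ with $M'=2\Lambda/(\rho\eta)$. Let $r^+$ and $r^-$ rank the items by their probabilities at $M\mathbf1$ and $-M'\mathbf1$, respectively.

**Lemma 10 (Two-sided ranking).** *In a consistent compatible model, the leaders $i^+,i^-$ of any clade $C$ satisfy*

$$a_{i^+}\ge g_C(1),\qquad a_{i^-}\le g_C(1)-\rho\delta_C/2.$$

*Proof.* Let $V$ be internal and $j\in V$. Sum (2) along the path from $V$ to $j$. Temperatures on this path are at most $\tau_V$, and conditional log probabilities are nonpositive, so

$$\tau_V\log\frac{p_j(x)}{P_V(x)}\le a_jx_j-g_V(x)\le\tau_V\log\frac1\rho.$$

A most probable item $i$ of $V$ at $x$ therefore satisfies

$$a_ix_i\ge\max_{j\in V}a_jx_j-\tau_V\Lambda.\tag{5}$$

Descend from $C$ toward $i^+$. Stop at the first $V$ that is a leaf or has a child with $\ell(1)\neq0$. Then $g_V(1)=g_C(1)$, which settles the leaf case. Otherwise (2) shows that some child has $\ell(1)>0$, hence $\ell(1)\ge\zeta$. By (3), $\max_{j\in V}a_j\ge g_C(1)+\tau_V\zeta$. Now (5) and $M\ge\Lambda/\zeta$ give the first inequality.

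Next descend toward $i^-$, stopping at the first $V$ that is a leaf or is visible. Then $g_V(1)=g_C(1)$ and $\delta_V=\delta_C$. A leaf has $\delta_V=0$, which settles that case. Otherwise let $\underline a,\overline a$ be the smallest and largest slopes in $V$. By (3), $\delta_V\le\overline a-\underline a$ and $g_V(1)\ge\underline a+\rho(\overline a-\underline a)$. Hence (5) and Lemma 9 give

$$a_{i^-}\le\underline a+\frac{\tau_V\Lambda}{M'}\le g_C(1)-\rho\delta_C+\frac{\rho\delta_C}2.\qquad\square$$

*Proof of the upper bound in Theorem 2.* Put $\mu=\max(a_{i^+},-a_{i^-})$. Lemma 10 gives $\mu\ge|g_C(1)|$ and $\mu\ge\rho\delta_C/4$. Thus $\mu\ge\rho N(G_C)/5\ge\kappa m_C$, where $\kappa=\rho/(5K^n)$.

With $L=5/(\rho\kappa^2)$, query $x_j=L^{r^+(j)}$ and $x_j=-L^{r^-(j)}$. By Lemmas 7 and 9, each vertex of each consistent compatible model is made nondegenerate by one of these two queries. Six responses have been used, and Lemmas 5 and 6 finish with a seventh. □

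## C Why four and five responses cannot suffice

Call a model *admissible* if it is compatible, its root temperature is $1$, and $0<a_i<\tau_{\mathrm{pa}(i)}$ for every $i$. We give the learner the unnormalized weights $W_i=p_ie^{f_{[n]}}$, which can only help it. For $i$ in a child $C$ of the root, $W_i=e^{f_C}p_i/P_C$ depends only on the subtree at $C$.

We always choose the biases so that $W_i(0)=1$, by setting $f_{[n]}(0)=\log n$ and $f_A(0)=f_C(0)+\tau_C\log(|A|/|C|)$ along edges. Put $y_A=\log\big(|A|^{-1}\sum_{i\in A}W_i\big)$. Then (2) becomes

$$g_A-g_C=\tau_C(y_A-y_C)\ \text{ on edges},\qquad g_A=y_A\ \text{ at the root and its children}.\tag{6}$$

Conversely, suppose proposed weights and numbers $g_A$ satisfy (6) and $g_i=a_ix_i$. Exponentiating and averaging (6) gives the recursion in (2), so they are the model's values at $x$.

By *six twins* we mean six children of the root, of equal size, whose values $g$ agree at every query made so far. Each must be a leaf of slope below $1/2$ or a vertex of temperature below $1/2$.

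**Lemma 11 (Twins survive one query).** *Suppose an admissible model consistent with the past responses has six twins and $n\ge62$. For any next query, there are two admissible models with different probability functions that fit the past responses and agree at that query.*

*Proof.* Insert any hierarchy between the twins and the root, with temperatures in $(1/2,1)$ decreasing downward. The result is admissible. At each past query, every new vertex has the twins' common value, so all past weights are unchanged.

Let $v_1\le\dots\le v_6$ be the twins' values at the new query. If two are equal, nest those two at temperature $2/3$ or $3/4$. Both choices give the same response. They give different functions, since the log odds of these twins are their value difference divided by the temperature. Assume from now on that the values are distinct.

*Two arrangements of a triple.* The number $h=k^{-1}\log\big((e^{kv_1}+e^{kv_3})/2\big)$ is strictly increasing in $k$. Choose $k\in(4/3,2)$ with $h\ne v_2$, and let $\sigma=\operatorname{sign}(h-v_2)$. For small $s\ge0$ consider the points

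$$Q_1=(v_1,kv_1),\qquad Q_2=(v_2,kv_2+\sigma s),\qquad Q_3=(v_3,kv_3).$$

Let $Q_{ij}$ be the point of the segment $Q_iQ_j$ whose exponentiated height is the mean of those of its endpoints. Give the arrangement $((i,j),l)$ an inner inverse temperature equal to the slope of $Q_iQ_j$, and an outer inverse temperature equal to the slope of $Q_{ij}Q_l$. By (6), its conditional probabilities at the new query are proportional to the exponentiated heights, whichever pair is used. All these slopes tend to $k$ as $s\to0$.

For $s>0$, two pairs have outer slope strictly below inner slope:

- The pair $\{1,3\}$ has inner slope $k$ and outer slope $k-s/|h-v_2|$.
- If $\sigma=1$, take $\{1,2\}$. The point $Q_3$ lies below the line $Q_1Q_2$ and to the right of $Q_{12}$. If $\sigma=-1$, take $\{2,3\}$. The point $Q_1$ lies above the line $Q_2Q_3$ and to the left of $Q_{23}$.

We thus have two compatible arrangements with equal conditional probabilities and temperatures in $(1/2,3/4)$. Their reduced trees differ when $s>0$. Their top values $U(s),U'(s)\in(v_1,v_3)$ are continuous and agree at $s=0$. The same construction on the other three twins gives $V(t),V'(t)\in(v_4,v_6)$.

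Fix small $s_0,t_0>0$. Name the arrangements so that $U'(s_0)\ge U(s_0)$ and $V'(t_0)\le V(t_0)$.

*Cancelling the top values.* Join the two unprimed triples at temperature $\tau=7/8$. Join the primed triples at $\tau'=\tau(V'-U')/(V-U)$, which lies in $(3/4,1)$ if $s_0,t_0$ are small. Both models then have log odds $z=(V-U)/\tau>0$ between the triples. By (2), their values at the joining vertex differ by

$$(1-\lambda)(U'-U)+\lambda(V'-V),\qquad\lambda=z^{-1}\log\frac{1+e^z}2\in(0,1).$$

This continuous expression is nonnegative at $(s_0,0)$ and nonpositive at $(0,t_0)$. It therefore vanishes somewhere on the segment between them. There the two models have the same top value and the same conditional probabilities, hence the same weights. Since $(s,t)\ne(0,0)$, their reduced trees differ, and so do their functions (Appendix D). □

**Lemma 12 (Forcing twins).** *For $n\ge62$, a responder can answer any three adaptive queries $0,d,d'$ so that some consistent admissible model has six twins.*

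*Proof.* Since $62>15+23+23$, the vector $d$ has either 16 zero coordinates or 24 nonzero coordinates of one sign. Items not mentioned below are children of the root with slope $1/4$.

*Case 1: sixteen zero coordinates.* Make these items children of the root. The response at $d$ does not depend on their slopes. Six of them share the same value of $\operatorname{sign}(d_i')\in\{-1,0,1\}$. Give these six the slopes $\epsilon/|d'_i|$ for small $\epsilon$, or $1/4$ if that sign is zero. They are twins.

*Case 2: twenty-four coordinates of sign $\sigma$.* Split these into a set $I$ of 18 items and a set $J$ of 6. For small $\epsilon>0$, answer $d$ with weights $1+2\sigma\epsilon$ on $I$ and $1-3\sigma\epsilon$ on $J$. Let $y_I,y_J$ be their logarithms, and put

$$y_2=\log(1-\sigma\epsilon/2),\qquad y_3=\log(1+\sigma\epsilon/3).$$

An item $i\in I$ can be a child of the root with slope $y_I/d_i\in(0,1/2)$.

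Alternatively, take $i,j\in I$ and $l\in J$. Make $(i,(j,l))$ a child of the root, with outer temperature $\tau$ and inner temperature $\tau'$. By (6) it fits the response when

$$\begin{aligned}a_id_i&=y_3+\tau(y_I-y_3),\\ a_jd_j&=y_3+\tau(y_2-y_3)+\tau'(y_I-y_2),\\ a_ld_l&=y_3+\tau(y_2-y_3)+\tau'(y_J-y_2).\end{aligned}$$

Let $\tau_*=y_3/(y_3-y_2)=2/5+O(\epsilon)$, and follow the path

$$(\tau,\tau')=(1-u)\big(\tfrac1{20},\tfrac1{20}\big)+u(\tau_*,0),\qquad0\le u<1.$$

The expressions for $a_jd_j$ and $a_ld_l$ are affine and vanish at $(\tau_*,0)$, so

$$a_jd_j=(1-u)\big(\tfrac5{12}\sigma\epsilon+O(\epsilon^2)\big),\qquad a_ld_l=(1-u)\big(\tfrac16\sigma\epsilon+O(\epsilon^2)\big).$$

Also $a_id_i$ lies between $y_3$ and $y_I$, while $\tau'=(1-u)/20$ and $1/20\le\tau<1/2$. For small $\epsilon$, the whole path is therefore admissible.

At $u=0$ the triple is a flat nest, and the construction is symmetric in $i$ and $j$. Exchanging their roles extends the path continuously to $-1<u\le0$.

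Now $d'$ arrives. Put $\xi_i=d'_i/d_i$ for $i\in I$. As $u\to1$ the slopes $a_j,a_l$ vanish, so the triple's value at $d'$ tends to $\varphi(\xi_i)$, where

$$\varphi(\xi)=\tau_*\log\frac{e^{c\xi/\tau_*}+2}3,\qquad c=y_3+\tau_*(y_I-y_3)\ne0.$$

As $u\to-1$ the value tends to $\varphi(\xi_j)$. The function $\varphi$ is strictly monotone and is the same for all triples.

Sort $I$ by $\xi$. Form six triples, each from one of the lowest six items, one of the highest six, and one item of $J$. Make the middle six items children of the root.

If $\xi_{(6)}<\xi_{(13)}$, choose $\xi_*$ strictly between them. By the intermediate value theorem, each triple has a parameter $u$ at which its value at $d'$ is $\varphi(\xi_*)$. All the triples have value $y_3$ at $d$, so they are twins. If $\xi_{(6)}=\xi_{(13)}$, take $u=0$ in every triple. The middle six items then have equal $\xi$ and are twins.

In every case, answer $d'$ according to the model constructed. □

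Lemmas 11 and 12 prove the lower bound in Theorem 1.

*Proof of the lower bound in Theorem 2.* Let the first two queries be $0,d$. Each item with $d_i=0$ forms a *unit* with effective input $\psi(x)=x_i$. Pair the remaining items into units. If one item is left over, make it a fixed extra child of the root. There are at least $\lfloor n/2\rfloor\ge62$ units.

For a pair $\{i,j\}$, set

$$\psi(x)=\log\frac{e^{c_ix_i}+e^{c_jx_j}}2,\qquad c_id_i=\log\tfrac32,\quad c_jd_j=\log\tfrac12.$$

Nest the pair at temperature $\alpha$, with slopes $\alpha c_i,\alpha c_j$ and both biases equal to $b-\alpha\log2$. Its value is $b+\alpha\psi(x)$, and its internal probabilities do not depend on $\alpha$ or $b$. It thus acts as a leaf of slope $\alpha$ with input $\psi$.

Every admissible model on the units gives a compatible model on the items, because admissibility puts $\alpha$ below the parent's temperature. Each $\psi$ maps onto $\mathbb R$, so different functions on the units give different functions on the items.

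Every unit has $\psi(0)=\psi(d)=0$. The first two queries therefore amount to a single baseline query on the units. Lemmas 12 and 11 answer the next three and leave two different models. □

## D Fixed designs

*Proof of the upper bound in Theorem 3.* Call $S\subseteq[n]$ *closed* if, for every $i\notin S$, all odds within $S$ are the same at $\epsilon e_i$ as at $0$. The responses determine which sets are closed. Every clade of a binary refinement of the model is closed.

Conversely, let $S$ be closed with $|S|\ge2$, and let $C$ be the smallest clade of the reduced tree containing $S$. Suppose a child $A$ of $C$ meets $S$ without being contained in it. The graph joining items in different children of $A$ is connected. Hence some $j\in A\cap S$ and $i\in A\setminus S$ lie in different children of $A$. Choose $l\in S\setminus A$. By (2), the query $\epsilon e_i$ changes $\log(p_j/p_l)$ by

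$$(1/\tau_C-1/\tau_A)\,g_A(\epsilon e_i).$$

This is nonzero, since the tree is reduced and $g_A$ is strictly monotone in $x_i$. So no such $A$ exists, and $S$ is a union of children of $C$. In particular, $S$ is nested with or disjoint from every reduced clade.

Now let two models have the same responses, and let $T$ be a binary refinement of the first. Its clades are closed, so they cross no reduced clade of the second. The clades of a binary tree form a maximal laminar family, so $T$ also refines the second model. For siblings in $T$, the vectors $G_A,G_B$ are nonzero and have disjoint supports. Lemma 5 applies. □

The same argument shows that equal probability functions have proportional slopes and temperatures, and hence equal reduced trees. The baseline then fixes the biases up to a common shift.

For the lower bound we use Rado's theorem (Rado, 1942). Sets $X_1,\dots,X_m$ in a finite-dimensional vector space have linearly independent representatives if and only if $\dim\operatorname{span}\bigcup_{i\in I}X_i\ge|I|$ for every $I\subseteq[m]$.

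*Proof of the lower bounds in Theorem 3.* For fixed inputs $x^1,\dots,x^q$, put $E_i(a)=(e^{ax_i^t})_{t=1}^q$.

*A dependence hides a temperature.* Suppose $\sum_i\lambda_iE_i(a_i)=0$ nontrivially, with all $a_i\ne0$. As in Radon's partition argument, $A=\{i:\lambda_i>0\}$ and $B=\{i:\lambda_i<0\}$ are both nonempty. Give their items biases $\log|\lambda_i|$, and make each set a leaf or a flat nest of temperature $1$. Then $f_A=f_B$ at every query.

Join $A$ and $B$ at temperature $2$ or $3$, and attach any remaining items to a root of temperature $4$. These two compatible models have the same responses and different functions. If $q\le n-1$, a dependence exists with all $a_i=1$, which proves the positive-slope claim.

*A dependence exists for $q=n$.* We may assume that no coordinate is constant across the queries, since its slope would be unidentifiable. Work in $\mathbb R^n/\mathbb R\mathbf1$. Let $U_i=\operatorname{span}\{E_i(a):a\ne0\}$ and $U_S=\sum_{i\in S}U_i$. The space $U_i$ contains $E_i'(0)\ne0$.

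Since $\dim U_{[n]}<n$, there is a minimal $S$ with $\dim U_S<|S|$. Then $|S|\ge2$ and $\dim U_S=|S|-1$. Call a proper subset $I\subset S$ *tight* if $\dim U_I=|I|$. Every $S\setminus\{j\}$ is tight. Choose a minimal nonempty tight set $B$, items $i\in B$ and $j\in S\setminus B$, and put $R=S\setminus\{i,j\}$.

We claim that $E_i'(0)$ and $(E_l(a_l))_{l\in R}$ form a basis of $U_S$ for some slopes. Otherwise Rado's theorem gives a tight $I\subseteq R$ with $E'_i(0)\in U_I$. The set $B\cup I$ omits $j$, so

$$1\le\dim(U_B\cap U_I)=|B|+|I|-\dim U_{B\cup I}\le|B\cap I|.$$

Since $U_{B\cap I}\subseteq U_B\cap U_I$, the set $B\cap I$ is nonempty and tight. It omits $i$, which contradicts the minimality of $B$.

Rado's theorem also shows that $E_j(t)$ and $(E_l(a_l))_{l\in R}$ form a basis for some $t$ and some slopes. Both determinants are analytic, so one choice of nonzero $(a_l)_{l\in R}$ serves for both statements. In the $|S|$-dimensional preimage of $U_S$ in $\mathbb R^n$, define

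$$\Delta(s,t)=\det\big(E_i(s),E_j(t),(E_l(a_l))_{l\in R}\big).$$

Because $E_i(0)=E_j(0)=\mathbf1$, we have $\Delta(0,0)=0$, $\partial_s\Delta(0,0)\ne0$ and $\Delta(0,\cdot)\not\equiv0$. The implicit function theorem gives $s(t)$ with $\Delta(s(t),t)=0$. For small $t\ne0$, analyticity gives $\Delta(0,t)\ne0$, so $s(t)\ne0$. This is the required dependence. □

## E Recovery in a prescribed box

*Proof of Theorem 4.* Translate and rescale the inputs so that the box $X$ contains $0,\mathbf1,2\cdot\mathbf1$, and query these three points. By Lemma 9 with $M=2$, every $G_A$ is nonzero from now on.

For a binary tree $T$, let $\Theta_T$ be the set of consistent $(a,\tau)$ with root temperature $1$, the biases being fixed by the baseline. By (2), consistency at $x^t$ means that for some number $D^t$,

$$a_ix_i^t=D^t+\sum_{C\to A\text{ on the path to }i}\tau_C\,\ell_{A|C}(x^t)\qquad\text{for all }i.$$

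This condition is also sufficient, because the partial path sums then satisfy the recursion for $g$. So $\Theta_T$ is empty or relatively open in an affine space of dimension $k\le2n-2$.

*Each point of $\Theta_T$ has at least $k$ degenerate vertices.* Use the $2n-2$ coordinates $c_i=a_i/\tau_{\mathrm{pa}(i)}$ for leaves and $c_A=\tau_A/\tau_{\mathrm{pa}(A)}$ for nonroot internal vertices. The vector of log-odds changes at $C=A\cup B$ is $c_Au_A-c_Bu_B$. Here $u_A$ is a nonzero multiple of $G_A$ that depends only on coordinates strictly below $A$.

The Jacobian of these changes is block triangular, with diagonal blocks $[u_A,-u_B]$. Each block has rank two, or rank one at a degenerate vertex. The nullity is therefore at most the number of degenerate vertices. The kernel contains the tangent space of $\Theta_T$, which proves the claim.

*Remaining degenerate imposes independent equations.* At $C=A\cup B$ put

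$$\lambda_C(\theta)=\frac{\langle G_A,G_B\rangle}{\|G_A\|^2},\qquad\phi_C(\theta,x)=g_B(x)-\lambda_C(\theta)g_A(x).$$

If $C$ is still degenerate after $x$ is added, then $G_B=\lambda_CG_A$, $\lambda_C\ne0$ and $\phi_C=0$. Differentiating (1) gives

$$\partial_{x_i}\phi_C=a_ip_i(x)h_C(i),\qquad h_C=\frac{\mathbf1_B}{P_B(x)}-\lambda_C\frac{\mathbf1_A}{P_A(x)}.$$

The vectors $(h_C)_{C\in R}$ are independent if the clades in $R$ are pairwise disjoint. They are also independent on the open set where $\lambda_C>0$ for all $C\in R$. To see this, take a smallest clade $C$ with nonzero coefficient in a vanishing combination. Every other term is constant on $C$, whereas $h_C$ takes both signs there.

In both situations $(\phi_C)_{C\in R}$ is a submersion. The parametric transversality theorem (Guillemin & Pollack, 1974, Chapter 2) states that zero is then a regular value of $\theta\mapsto(\phi_C(\theta,x))_{C\in R}$ for almost every $x$. Its zero set is thus empty or a manifold of dimension $k-|R|$. There are finitely many pairs $(T,R)$, so some $x\in X$ has this property for all of them. Query such a point, chosen by a fixed rule.

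*Degenerate vertices with $\lambda_C<0$ are pairwise disjoint.* At such a vertex $\delta_B=\lambda_C\delta_A$, so $\delta_A=\delta_B=0$. By Lemma 9, a vertex with $\delta=0$ is invisible. Its children then share its first two coordinates of $G$, which are not both zero, and they too have $\delta=0$. Every degenerate vertex within $A$ or $B$ therefore has $\lambda=1$.

*Contraction.* Suppose the consistent set on $T$ has dimension $k'$ after the new response. Each of its points has at least $k'$ degenerate vertices, and at least $k'/2$ of these have $\lambda_C$ of one sign. The new set is therefore covered by finitely many manifolds of dimension at most $k-k'/2$. Hence $k'\le k-k'/2$, that is, $k'\le2k/3$.

This holds for every tree and every possible response. After $\lceil\log_{3/2}2n\rceil$ such queries, each $\Theta_T$ is empty or a single point. Lemma 6 finishes, for a total of $\lceil\log_{3/2}2n\rceil+4$ responses. □
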